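# A Sharp Threshold for Projection onto Bounded Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Several nonconvex recovery algorithms project onto the matrices of rank at most $\lambda r$ whose entries are bounded by $\zeta$. Without the entrywise bound, a large constant $\lambda$ makes this projection nearly non-expansive towards every rank-$r$ matrix. We determine how large $\lambda$ must be when the bound is present. For $d\times d$ matrices, the worst-case expansion factor tends to $1$ if $\lambda/\log d\to\infty$. It tends to $2$, the largest value possible for any set, if $\lambda/\log d\to0$. The upper bound rests on a way of lowering the rank of a bounded matrix while keeping it bounded. The lower bound is built from quantum stabilizer codes. As consequences, projected gradient descent with constant $\lambda$ can have spurious fixed points at condition numbers arbitrarily close to one, while a variant with $\lambda$ of order $\log d$ converges globally at every fixed condition number.

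## 1 Introduction

Entrywise bounds are common in low-rank estimation. They separate a low-rank component from a sparse one (Agarwal et al., 2012), and they keep non-quadratic losses well conditioned (Ding et al., 2020). In their framework for low-rank plus sparse recovery, Zhang, Wang and Gu (2017, Algorithm 2 and Appendix A.2) initialize by gradient steps followed by the projection

$$\mathcal P_{\lambda,\zeta}(Y)\in\operatorname*{argmin}_{X\in\mathcal C_{\lambda r}}\|X-Y\|_F,\qquad \mathcal C_k=\{X:\operatorname{rank}(X)\le k,\ \|X\|_{\infty,\infty}\le\zeta\}.\tag{1.1}$$

Here $r$ is the rank of the target $X^*$, and $\lambda\ge1$ is an integer. Their analysis uses, as its equation (A.11), the estimate

$$\|\mathcal P_{\lambda,\zeta}(Y)-X^*\|_F^2\le\Big(1+\frac{2}{\sqrt{\lambda-1}}\Big)\|Y-X^*\|_F^2.\tag{1.2}$$

They infer it from $X^*\in\mathcal C_r$ and a lemma of Li et al. (2016). That lemma concerns the truncated singular value decomposition (SVD), which is the case $\zeta=\infty$. It reflects the fact that a matrix of rank $\lambda r$ can give up $r$ singular directions at little cost. For finite $\zeta$, removing those directions may push entries past the bound.

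This raises the question: *how much extra rank makes the bounded projection nearly non-expansive?* Our contributions are as follows.

- We prove that the expansion factor is at most $1+C(\min\{r,\log d\}/\lambda)^{1/4}$. No incoherence, spectral gap or distance from the boundary is needed.
- We construct instances with expansion factor at least $2-C\sqrt{\lambda/\log d}$. Hence the threshold is $\lambda\asymp\log d$. In general, (1.2) fails with any coefficient below $4$ that depends only on $\lambda$.
- We derive a convergence guarantee above the threshold and spurious fixed points below it.

**Notation.** Matrices are $d_1\times d_2$ with $d=\max\{d_1,d_2\}\ge3$, and we set $\omega=\min\{r,\log d\}$. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\infty,\infty}$ for the Frobenius norm, the spectral norm and the largest absolute entry. For vectors, $\|\cdot\|$ is Euclidean. The entrywise product is $\circ$, and $\Pi_H$ is the orthogonal projector onto $H$. Over a finite index set, $\mathbb E$ is the uniform average, and $\|W\|_{L_2}^2=\mathbb E W_{ij}^2$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

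## 2 Related Work

Jain et al. (2014) showed that relaxing the sparsity or rank lets iterative hard thresholding handle arbitrary restricted condition numbers. Expansion bounds were given by Li et al. (2016) and Shen and Li (2018), and Liu and Barber (2020) characterized optimal thresholding operators. The matrix results in this line of work have no entrywise constraint.

Barber and Ha (2018) analyzed general nonconvex constraints through local concavity coefficients. The closest work to ours, apart from Zhang et al. (2017), is Ding et al. (2020). They treat projections such as (1.1) as an oracle and analyze an averaged gradient method. They also point out that no bound on the concavity coefficient is available when a rank constraint is intersected with an infinity norm ball. The theory of alternating projections (Lewis et al., 2009; Budzinskiy, 2023) gives near non-expansiveness locally, under regularity assumptions. We know of no earlier proof of a global factor below $2$ for (1.1).

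Our proofs borrow several tools. Entrywise approximation by random projection appears in Alon et al. (2013) and Udell and Townsend (2019). The subspaces in our lower bound are CSS codes (Calderbank and Shor, 1996; Steane, 1996). Their stabilizers commute along rows and columns, as in the magic square of Mermin (1990). Averaging over a small-bias family of Pauli operators is an idea of Ambainis and Smith (2004).

## 3 The Algorithm

The basic iteration for a differentiable loss $\mathcal L_n$ is

$$X_{\ell+1}=\mathcal P_{\lambda,\zeta}\big(X_\ell-\eta\nabla\mathcal L_n(X_\ell)\big).\tag{3.1}$$

This is the low-rank update of Zhang et al. (2017) with the sparse component absent. Restricted smoothness controls the gradient only in low-rank directions. For the convergence guarantee, we therefore apply a truncated SVD before projecting.

---

**Algorithm 1** Bounded Low-Rank Gradient Descent

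**Input:** loss $\mathcal L_n$; step size $\eta$; number of iterations $T$; parameters $r,\lambda,\zeta$.

$X_0=0$

**for** $\ell=0,\dots,T-1$ **do**

$\qquad X_{\ell+1}=\mathcal P_{\lambda,\zeta}\big(\mathrm{SVD}_{\lambda r}(X_\ell-\eta\nabla\mathcal L_n(X_\ell))\big)$

**Output:** $X_T$

---

As in the earlier analyses, we treat (1.1) as an oracle and make no claim about its running time. A minimizer exists by compactness, and all results hold for every choice of minimizer.

## 4 Main Theory

**Definition 4.1.** The *expansion factor* $\Gamma(\lambda,d)$ is the supremum of
$$\|\mathcal P_{\lambda,\zeta}(Y)-X^*\|_F\,/\,\|Y-X^*\|_F$$
over all $r$, all $d\times d$ matrices $X^*\in\mathcal C_r$ and $Y\neq X^*$, and all minimizers in (1.1).

By scaling, $\Gamma$ does not depend on $\zeta\in(0,\infty)$. The projection is at least as close to $Y$ as $X^*$ is, so $\Gamma\le2$ by the triangle inequality.

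### 4.1 Results for the Projection Operator

**Theorem 4.2** (Upper Bound). For every $Y$ and every $X^*\in\mathcal C_r$, the matrix $P=\mathcal P_{\lambda,\zeta}(Y)$ satisfies
$$\|P-X^*\|_F^2+\|Y-P\|_F^2\le\Big(1+C\big(\omega/\lambda\big)^{1/4}\Big)\|Y-X^*\|_F^2.$$

**Remark 4.3.** Projections onto convex sets satisfy this inequality with coefficient $1$. Thus $\mathcal C_{\lambda r}$ behaves almost like a convex set towards its rank-$r$ members once $\lambda\gg\log d$. The same holds in every dimension once $\lambda\gg r$.

The next theorem shows that the logarithm is necessary.

**Theorem 4.4** (Lower Bound). For every $\lambda\ge1$ and $d\ge3$, there are $r\le(\log d)^{100}$ and $d\times d$ matrices $X^*\in\mathcal C_r$ and $Y\ne X^*$ such that
$$\|\mathcal P_{\lambda,\zeta}(Y)-X^*\|_F\ge\Big(2-C\sqrt{\lambda/\log d}\Big)\|Y-X^*\|_F.$$

**Remark 4.5.** Together, the theorems give
$$2-C\Big(\frac{\lambda}{\log d}\Big)^{1/2}\le\Gamma(\lambda,d)\le1+C\Big(\frac{\log d}{\lambda}\Big)^{1/4}.$$
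For every fixed $\gamma\in(1,2)$, the least $\lambda$ with $\Gamma(\lambda,d)\le\gamma$ is therefore $\Theta(\log d)$. Taking $\log d$ to be a large multiple of $\lambda$ also shows that a dimension-free guarantee requires $\lambda$ to grow polynomially with $r$.

### 4.2 Results for Projected Gradient Descent

The following condition only involves gradients at points that obey the entrywise bound.

**Condition 4.6.** The target satisfies $X^*\in\mathcal C_r$. There are $0<\mu\le L$ such that, for all $X\in\mathcal C_{\lambda r}$ and all $Z$ of rank at most $3\lambda r$,
$$\langle\nabla\mathcal L_n(X)-\nabla\mathcal L_n(X^*),X-X^*\rangle\ge\mu\|X-X^*\|_F^2,$$
$$\langle\nabla\mathcal L_n(X)-\nabla\mathcal L_n(X^*),Z\rangle\le L\|X-X^*\|_F\|Z\|_F.$$

**Corollary 4.7** (Global Convergence). Suppose Condition 4.6 holds and $\lambda\ge C(L/\mu)^8\omega$. Then Algorithm 1 with $\eta=\mu/L^2$ satisfies
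$$\|X_T-X^*\|_F\le\Big(1-\frac{\mu^2}{4L^2}\Big)^T\|X^*\|_F+\frac{9\sqrt{\lambda r}}{\mu}\|\nabla\mathcal L_n(X^*)\|_2.$$

**Corollary 4.8** (Spurious Fixed Points). Let $0<\epsilon\le1/2$ and $\log d\ge C\lambda/\epsilon^4$. For some $r$, there is a quadratic loss on $\mathbb R^{d\times d}$ with the following properties. Its Hessian has spectrum in $[1-\epsilon,1+\epsilon]$, and its unconstrained minimizer $X^*$ lies in $\mathcal C_r$. Some $\bar X\ne X^*$ is a fixed point of (3.1) for every $\eta\in(0,1/2)$.

**Remark 4.9.** This range contains the step size $1/(6\mu)$ of Zhang et al. (2017). Their one-step contraction therefore does not follow from $X^*\in\mathcal C_r$ and good conditioning alone. We do not claim a counterexample to their Theorem 4.8, which starts from zero and chooses $\zeta$ through an incoherence parameter.

## 5 Conclusions

An entrywise bound raises the rank overhead needed for near non-expansiveness from a constant factor to $\Theta(\log d)$. Three finer questions remain open: (1) Is the exponent $1/4$ in Theorem 4.2 optimal? (2) Is $\lambda\asymp r$ the dimension-free threshold? (3) Does the logarithm persist when $\|X^*\|_{\infty,\infty}\le\zeta/2$?

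## A Proof of the Main Theory

Throughout the proofs we scale so that $\zeta=1$, and we write $k=\lambda r$.

### A.1 Proof of Theorem 4.2

The following lemma, proved in Section B.1, frees enough rank to move from $P$ towards the target.

**Lemma A.1** (Rank Reduction). Suppose $\epsilon=\sqrt{\omega/\lambda}\le c$. Let $P\in\mathcal C_k$, $Q\in\mathcal C_r$ and $\Delta=P-Q$. Let $G$ be any matrix with $R^2:=\|G\|_F^2+\|\Delta\|_F^2>0$. Then there is a matrix $E$ with
$$\|P+E\|_{\infty,\infty}\le1,\qquad\operatorname{rank}(\Delta+E)\le k-r,$$
$$\|E\|_F^2+|\langle G,E\rangle|+|\langle\Delta,E\rangle|\le C\epsilon R^2.$$

*Proof of Theorem 4.2.* Take $Q=X^*$ and $G=Y-P$, so that $R^2$ is the quantity to be bounded. Since $\|G\|_F\le\|Y-Q\|_F$, we have $R^2\le5\|Y-Q\|_F^2$. We may therefore assume $R>0$ and $\epsilon\le c$.

Let $E$ be given by Lemma A.1. For $\theta\in[0,1]$, the matrix $Q+(1-\theta)(\Delta+E)$ has rank at most $k$. It is a convex combination of $Q$ and $P+E$, so it lies in $\mathcal C_k$. The optimality of $P$ gives
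$$\|G\|_F^2\le\|G+\theta\Delta-(1-\theta)E\|_F^2\le\|G\|_F^2+2\theta\langle G,\Delta\rangle+(\theta^2+C\epsilon)R^2.$$
Choosing $\theta=\sqrt\epsilon$ yields $-2\langle G,\Delta\rangle\le C\sqrt\epsilon R^2$. Since $Y-Q=G+\Delta$,
$$R^2=\|Y-Q\|_F^2-2\langle G,\Delta\rangle\le(1+5C\sqrt\epsilon)\|Y-Q\|_F^2.\qquad\square$$

### A.2 Proof of Theorem 4.4

The construction uses a set of positions on which nonnegativity forces the bilinear part of a low-rank matrix to be nearly a multiple of the identity. The lemma is proved in Section B.2.

**Lemma A.2** (Rigid Pattern). Let $s\ge C$, let $w$ be the power of two in $[s^2,2s^2)$, and let $n=w^{100}$. There are $N\le e^{Cs^2}$, vectors $u_1,\dots,u_N,v_1,\dots,v_N\in\mathbb R^n$ and a set $\Omega\subseteq[N]^2$ such that:

1. $\mathbb E\,u_iu_i^\top=\mathbb E\,v_jv_j^\top=I$.
2. $u_i^\top v_j=0$ on $\Omega$, and the indicator matrix of $\Omega$ has rank at most $w^{30}$.
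3. If $W$ has rank at most $2n$ and is nonnegative on $\Omega$, then every $O\in\mathbb R^{n\times n}$ with trace zero satisfies
$$|\mathbb E\,W_{ij}\,u_i^\top Ov_j|\le C\|W\|_{L_2}\big(\|O\|_F/s+w^{46}\|O\|_2\big).$$

*Proof of Theorem 4.4.* Put $s=c\sqrt{\log d}$ and $\xi=C_0\sqrt\lambda/s$, where $C_0$ is a large absolute constant. We may assume $\xi<1/2$, since otherwise the theorem is trivial. Then $s$ is large and $\lambda\le s^2\le w$. Apply Lemma A.2 and set
$$r=\lceil(n+w^{30})/\lambda\rceil,\qquad t=\lfloor r/3\rfloor.$$
Thus $r\ge w^{99}$ and $n+w^{30}\le k\le n+w^{30}+\lambda$. For small $c$ we have $r\le(\log d)^{100}$ and $N+t\le d$.

**The instance.** Let $\Delta=(u_i^\top v_j)_{ij}$, so that $\|\Delta\|_{L_2}=\sqrt n$. Let $U,V\in\mathbb R^{N\times t}$ list the first $t$ coordinates of the $u_i$ and the $v_j$. For a large number $K$, define
$$P_0=\begin{pmatrix}K^2I_t&KV^\top\\KU&\Delta\end{pmatrix},\qquad Q_0=\begin{pmatrix}K^2I_t&KV^\top\\KU&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&-\mathbf 1_\Omega\end{pmatrix}.$$
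The matrix $P_0$ consists of inner products of vectors in $\mathbb R^n$, so it has rank at most $n$. The matrix $Q_0$ has rank at most $2t$. Both vanish on the support of $B$. With $\beta=1/\|P_0\|_{\infty,\infty}$, it follows that
$$P=B+\beta P_0\in\mathcal C_k,\qquad X^*=B+\beta Q_0\in\mathcal C_r.$$
Set $Y=X^*+(\tfrac12+\xi)(P-X^*)$. We claim that
$$X\in\mathcal C_k,\quad\|X-Y\|_F\le\|P-Y\|_F\quad\Longrightarrow\quad\|X-X^*\|_F\ge(1-\xi)\|P-X^*\|_F.\tag{A.1}$$
The claim survives padding with zeros to size $d\times d$, because its hypotheses pass to the leading submatrix. It proves the theorem, since $(1-\xi)/(\tfrac12+\xi)\ge2-6\xi$.

**Consequences of the distance bound.** Write $X=B+\beta X_0$, and let $W$ be the lower right block of $X_0$. Since $X_{ij}\ge-1$, we have $W\ge0$ on $\Omega$. Moreover,
$$\operatorname{rank}(X_0)\le n+2w^{30}+\lambda\le n+t/2,\qquad\|W-(\tfrac12+\xi)\Delta\|_{L_2}\le(\tfrac12-\xi)\sqrt n.$$
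Hence $\|W\|_{L_2}\le\sqrt n$, and $\alpha:=\mathbb E\,W_{ij}\Delta_{ij}/n$ lies in $[2\xi,1]$.

**Consequences of the rank bound.** The other three blocks of $X_0$ differ from those of $P_0$ by at most $\|\Delta\|_F$, which does not depend on $K$. For large $K$, the upper left block is therefore invertible, and its Schur complement is
$$W'=W-UV^\top+o(1).$$
Here $o(1)$ refers to $K\to\infty$ and is uniform in $X$. We have $\operatorname{rank}(W')=\operatorname{rank}(X_0)-t\le n-t/2$.

Define $M(W)=\mathbb E\,W_{ij}u_iv_j^\top$. This linear map does not increase rank, and $\operatorname{tr}M(W)=\alpha n$. By property 1, $M(UV^\top)=\Pi$, the projector onto the first $t$ coordinates. Thus
$$M(W')=M(W)-\Pi+o(1)$$
has a kernel of dimension at least $t'=\lceil t/2\rceil\ge n/(7\lambda)$.

**The test matrix.** Let $H$ be a $t'$-dimensional subspace of this kernel, and put $O=(I-2\Pi)\Pi_H$. Then $\langle M(W'),O\rangle=0$. The matrix $(I-2\Pi)(\alpha I-\Pi)$ is diagonal with entries $1-\alpha$ and $\alpha$. Consequently,
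$$t'\min\{\alpha,1-\alpha\}\le\langle\alpha I-\Pi,O\rangle=-\langle M(W),O_0\rangle+o(1),\qquad O_0=O-\frac{\operatorname{tr}O}{n}I.$$
Here $O_0$ has trace zero, $\|O_0\|_F\le\sqrt{t'}$ and $\|O_0\|_2\le2$. Also $\sqrt{t'}/s\ge w^{49}/3$. For large $K$, property 3 gives
$$\min\{\alpha,1-\alpha\}\le\frac Cs\sqrt{n/t'}\le\xi,$$
provided $C_0$ is large enough. Since $\alpha\ge2\xi$, we conclude that $\alpha\ge1-\xi$.

Finally, $\|W\|_F\ge\alpha\|\Delta\|_F$ by Cauchy–Schwarz. Hence $\|X-X^*\|_F\ge\beta\|W\|_F\ge\alpha\|P-X^*\|_F$, which proves (A.1). $\square$

### A.3 Proof of Corollary 4.7

Let $Z=X_\ell-\eta\nabla\mathcal L_n(X_\ell)$ and $Z_k=\mathrm{SVD}_k(Z)$. We first recall a standard estimate (compare Liu and Barber, 2020). The residual $Z-Z_k$ is supported on the orthogonal complements of the singular subspaces of $Z_k$. The compression of $X^*-Z_k$ to these complements has rank at most $r$. Also, $\|X^*-Z_k\|_F\ge\sqrt{k-r}\,\sigma_k(Z)$ by the Eckart–Young theorem. With $\gamma=(\lambda-1)^{-1/2}$, this gives
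$$\langle Z-Z_k,X^*-Z_k\rangle\le\sigma_k(Z)\sqrt r\,\|X^*-Z_k\|_F\le\gamma\|X^*-Z_k\|_F^2.$$
It follows that $(1-\gamma)\|Z_k-X^*\|_F^2\le\langle Z-X^*,Z_k-X^*\rangle$.

Let $\mathcal S$ be the span of $Z_k-X^*$ and $X_\ell-X^*$. Its elements have rank at most $3k$. Put $a=\mu^2/L^2$. Expanding the square and using Condition 4.6,
$$(1-\gamma)\|Z_k-X^*\|_F\le\|\Pi_{\mathcal S}(Z-X^*)\|_F\le\sqrt{1-a}\,\|X_\ell-X^*\|_F+\eta\sqrt{3k}\,\|\nabla\mathcal L_n(X^*)\|_2.$$
By Theorem 4.2 and the choice of $\lambda$, the error $\|X_{\ell+1}-X^*\|_F$ is at most $1+a/4$ times the right side. Since $(1+a/4)\sqrt{1-a}\le1-a/4$, summing the recursion gives the result. $\square$

### A.4 Proof of Corollary 4.8

Take the instance of Theorem 4.4. Set $\bar X=\mathcal P_{\lambda,\zeta}(Y)$, $A=\bar X-Y$ and $A'=Y-X^*$. Then $\|A\|_F\le\|A'\|_F$ and $\|A+A'\|_F\ge(2-\epsilon^2/4)\|A'\|_F>0$. The parallelogram law gives $\|A-A'\|_F\le\epsilon\|A+A'\|_F$.

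Hence some symmetric operator $\mathcal H$ of norm at most $\epsilon$, namely a scaled reflection, maps $A+A'$ to $A-A'$. Define
$$\mathcal L_n(X)=\tfrac12\langle X-X^*,(I+\mathcal H)(X-X^*)\rangle.$$
Then $\nabla\mathcal L_n(\bar X)=2A$, so the gradient step from $\bar X$ reaches $\bar X+2\eta(Y-\bar X)$. A nearest point to $Y$ is the unique nearest point to every interior point of the segment joining it to $Y$. Thus the projection returns $\bar X$. $\square$

## B Proofs of Technical Lemmas in Appendix A

### B.1 Proof of Lemma A.1

We use the inner product form of the lemma of Johnson and Lindenstrauss (1984).

**Lemma B.1.** For vectors $a_1,\dots,a_{d_1},b_1,\dots,b_{d_2}$ in a Euclidean space, there is a matrix $A$ of rank at most $r$ with $|A_{ij}-\langle a_i,b_j\rangle|\le\delta\|a_i\|\|b_j\|$ for all $i,j$, where $\delta=C\sqrt{\omega/r}$.

For $r\ge C\log d$ this follows by random projection to $\mathbb R^r$. For smaller $r$ one takes $A=0$.

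*Proof of Lemma A.1.* If $\operatorname{rank}(P)\le k-2r$, take $E=0$. Otherwise $\operatorname{rank}(P)\ge k/2$, since $\lambda$ is large. We will remove $10r$ directions from $P$, replace them by a matrix of rank $5r$, and then restore the entrywise bound.

**Step 1: Choosing the directions.** Define the probability vectors
$$p_i=\frac1{2d_1}+\frac1{2R^2}\sum_j(G_{ij}^2+\Delta_{ij}^2),\qquad q_j=\frac1{2d_2}+\frac1{2R^2}\sum_i(G_{ij}^2+\Delta_{ij}^2).$$
Write $\|x\|_p^2=\sum_ip_ix_i^2$, and define $\|y\|_q$ likewise.

Choose a basis $(x_l)$ of the column space of $P$ that is orthonormal for the usual inner product and orthogonal for the $p$-weighted one. Order it so that $\rho_l=\|x_l\|_p>0$ is nondecreasing, and put $y_l=P^\top x_l$. Then $P=\sum_lx_ly_l^\top$, and
$$\sum_l\|\Delta^\top x_l\|^2\le R^2,\qquad\sum_l\rho_l^2\|y_l\|_q^2=\sum_{i,j}p_iq_jP_{ij}^2\le1.$$

Form at least $c\lambda$ disjoint groups of $t=10r$ consecutive indices. For a group $J$, let $\rho_-$ and $\rho_+$ be its smallest and largest $\rho_l$. Call row $i$ *exceptional* for $J$ if $\sqrt{p_i}\in(\rho_-,\rho_+)$. Call column $j$ exceptional if $\tau_j:=1/(R\sqrt{q_j})\in(\rho_-,\rho_+)$. These open intervals are disjoint across groups. By averaging, some group satisfies
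$$\sum_{l\in J}\Big(\frac{\|\Delta^\top x_l\|^2}{R^2}+\rho_l^2\|y_l\|_q^2\Big)+\sum_{i\text{ exc.}}p_i+\sum_{j\text{ exc.}}q_j\le\frac C\lambda.\tag{B.1}$$
Fix this group and let $D=\sum_{l\in J}x_ly_l^\top$. Then $\operatorname{rank}(P-D)\le k-10r$.

**Step 2: Factoring $D$.** Partition the entries outside exceptional rows and columns into three rectangles:
$$\mathcal R_1=\{\sqrt{p_i}\le\rho_-\},\quad\mathcal R_2=\{\sqrt{p_i}>\rho_-,\ \tau_j\ge\rho_+\},\quad\mathcal R_3=\{\sqrt{p_i}>\rho_-,\ \tau_j<\rho_+\}.$$
On each rectangle we find vectors $a_i,b_j$ such that, summing over that rectangle,
$$\sum\|a_i\|^2\|b_j\|^2\le\frac{CtR^2}\lambda,\qquad\sum p_iq_j\|a_i\|^2\|b_j\|^2\le\frac{Ct}\lambda.\tag{B.2}$$
The matrix $(D_{ij}-\langle a_i,b_j\rangle)$ will have rank at most $r$ on each of $\mathcal R_1,\mathcal R_2$, and will vanish on $\mathcal R_3$.

For $\mathcal R_1$ and $\mathcal R_2$, let $H=\operatorname{span}\{x_l:l\in J\}\cap\operatorname{col}(Q)^\perp$. Then $D-\Pi_HP$ has rank at most $r$, and $\Pi_HP=\Pi_H\Delta$. Let $a_i$ be the $i$-th column of $\Pi_H$, and let $b_j$ be the $j$-th column of $\Pi_HP$. Using (B.1),
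$$\sum_i\|a_i\|^2\le t,\quad\sum_ip_i\|a_i\|^2\le t\rho_+^2,\quad\sum_j\|b_j\|^2\le\frac{CR^2}\lambda,\quad\sum_jq_j\|b_j\|^2\le\frac C{\lambda\rho_-^2}.$$
This gives the first inequality in (B.2). Over the rows of $\mathcal R_1$, the second sum is at most $t\rho_-^2$. Over the columns of $\mathcal R_2$, the fourth sum is at most $C/(\lambda\rho_+^2)$. The second inequality in (B.2) follows in both cases.

For $\mathcal R_3$, take $a_i=((x_l)_i/\rho_l)_{l\in J}$ and $b_j=(\rho_l(y_l)_j)_{l\in J}$. The second inequality in (B.2) follows from (B.1). On this rectangle $\sqrt{p_i}\ge\rho_+$ and $\tau_j\le\rho_-$, so $R^2p_iq_j\ge1$. Hence the second inequality implies the first.

**Step 3: Compressing $D$.** Apply Lemma B.1 on each rectangle and add back the two rank-$r$ remainders. This gives a matrix $\widetilde D$ of rank at most $5r$ such that $F=\widetilde D-D$ satisfies
$$|F_{ij}|\le S_{ij}:=\delta\|a_i\|\|b_j\|$$
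on the rectangles. Set $S=0$ elsewhere. Then $\operatorname{rank}(S)\le3$, and (B.2) gives $\|S\|_F\le C\epsilon R$.

By the second part of (B.2), the restriction of $S$ to $\mathcal R_h$ can be written as $f^h(g^h)^\top$, with $f^h,g^h\ge0$ and $\|f^h\|_p^2=\|g^h\|_q^2\le C\epsilon$.

**Step 4: Restoring the bound.** On exceptional rows and columns set $w_i=0$ and $w_j'=0$. Elsewhere set
$$w_i=\Big(1+\sum_{h=1}^3(f_i^h)^2\Big)^{-1/2},\qquad w_j'=\Big(1+\sum_{h=1}^3(g_j^h)^2\Big)^{-1/2}.$$
Let $W_{ij}=w_iw_j'$. Cauchy–Schwarz gives $W_{ij}(1+S_{ij})\le1$. Define $E$ by
$$\Delta+E=W\circ\big((P-D)+\widetilde D-Q-S\circ Q\big).$$
Entrywise multiplication by $W$ only rescales rows and columns. The rank of $\Delta+E$ is therefore at most $(k-10r)+5r+r+3r=k-r$. Moreover,
$$(P+E)_{ij}=(1-W_{ij}-W_{ij}S_{ij})Q_{ij}+W_{ij}P_{ij}+W_{ij}F_{ij}.$$
This has absolute value at most $1$, because $W_{ij}|F_{ij}|\le W_{ij}S_{ij}$.

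It remains to bound
$$E_{ij}=-(1-W_{ij})\Delta_{ij}+W_{ij}(F_{ij}-S_{ij}Q_{ij}).$$
The second part has Frobenius norm at most $2\|S\|_F\le C\epsilon R$. For the first part, use $1-W_{ij}\le(1-w_i)+(1-w_j')$ to obtain
$$\sum_{i,j}(1-W_{ij})(G_{ij}^2+\Delta_{ij}^2)\le2R^2\Big(\sum_ip_i(1-w_i)+\sum_jq_j(1-w_j')\Big)\le C\epsilon R^2.$$
The last step uses Step 3, (B.1) and $1/\lambda\le\epsilon$. These two estimates give the required bounds on $\|E\|_F^2$, $\langle G,E\rangle$ and $\langle\Delta,E\rangle$. $\square$

### B.2 Proof of Lemma A.2

The next lemma, proved in Appendix C, is the source of the logarithm. It says that a nonnegative low-rank matrix correlates weakly with any bilinear form whose singular values are spread out.

**Lemma B.2.** Let $s\ge C$, and let $p,\rho\le e^{s^2}$ be positive integers. There is a list $\mathcal X$ of at most $e^{Cs^2}$ points in $\mathbb R^p$, with $\mathbb E\,xx^\top=I$, that has the following property. For every entrywise nonnegative $W\in\mathbb R^{\mathcal X\times\mathcal X}$ of rank at most $\rho$ and every $O\in\mathbb R^{p\times p}$,
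$$|\mathbb E\,W_{xy}\,x^\top Oy|\le C\|W\|_{L_2}\big(\|O\|_F/s+s^2\rho^{1/4}\|O\|_2\big).$$

*Proof of Lemma A.2.* **Step 1: Two families of decompositions.** Let $\mathbb F$ be the field with $w$ elements, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be its trace. Identify $\mathbb R^n$ with the real functions on $\mathbb F^{10\times10}$. For $\phi,\psi\in\mathbb F^{10\times10}$, write $\langle\phi,\psi\rangle=\sum_{i,j}\phi_{ij}\psi_{ij}$ and define
$$(\mathsf X_\phi f)(z)=f(z+\phi),\qquad(\mathsf Z_\psi f)(z)=(-1)^{\operatorname{Tr}\langle\psi,z\rangle}f(z).$$
These operators are symmetric involutions, and $\mathsf X_\phi\mathsf Z_\psi=(-1)^{\operatorname{Tr}\langle\phi,\psi\rangle}\mathsf Z_\psi\mathsf X_\phi$. The products $\mathsf X_\phi\mathsf Z_\psi$ form an orthogonal basis of $\mathbb R^{n\times n}$. All of them except the identity have trace zero.

For $a\in\mathbb F^{10}$, let $\bar a$ be $a$ with its two halves exchanged. Since the characteristic is two, $a^\top\bar a=0$. For nonzero $a,b$, the sets
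$$\mathcal G_a=\{\mathsf X_{ae^\top}\mathsf Z_{\bar ae'^\top}:e,e'\in\mathbb F^{10}\},\qquad\mathcal G_b'=\{\mathsf X_{eb^\top}\mathsf Z_{e'\bar b^\top}:e,e'\in\mathbb F^{10}\}$$
are therefore abelian groups of symmetric involutions, each of order $m=w^{20}$. Their nonidentity elements have trace zero. Hence each group splits $\mathbb R^n$ into $m$ orthogonal joint eigenspaces of equal dimension $p=n/m$.

Both groups contain
$$\mathcal H_{ab}=\{\mathsf X_{\alpha ab^\top}\mathsf Z_{\beta\bar a\bar b^\top}:\alpha,\beta\in\mathbb F\}.$$
Call an eigenspace $U$ of $\mathcal G_a$ and an eigenspace $V$ of $\mathcal G_b'$ *linked* if every element of $\mathcal H_{ab}$ has the same eigenvalue on both. Eigenspaces that are not linked are orthogonal.

**Step 2: Matrices of trace zero have little mass on linked pairs.** The average of $gOg$ over $g\in\mathcal H_{ab}$ equals $\sum_{\text{linked}}\Pi_UO\Pi_V$. The same averaging fixes $\mathsf X_\phi\mathsf Z_\psi$ if $a^\top\psi b=\bar a^\top\phi\bar b=0$, and sends it to zero otherwise.

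A nonzero bilinear form vanishes on at most a $2/w$ fraction of the pairs of nonzero vectors. Expanding $O$ in the orthogonal basis, we obtain
$$\mathbb E_{a,b}\sum_{\text{linked}}\|\Pi_UO\Pi_V\|_F^2\le\frac2w\|O\|_F^2\qquad\text{whenever }\operatorname{tr}O=0.\tag{B.3}$$

**Step 3: The vectors.** Take $\mathcal X$ from Lemma B.2 with $\rho=2n$. Represent each eigenspace by an $n\times p$ matrix with orthonormal columns, denoted by the same letter. Rows are indexed by triples $i=(a,U,x)$ and columns by triples $j=(b,V,y)$, where $x,y\in\mathcal X$. Set
$$u_i=\sqrt m\,Ux,\qquad v_j=\sqrt m\,Vy.$$
Let $\Omega$ consist of the positions where $U$ and $V$ are not linked.

Property 1 follows from $\sum_U\Pi_U=\sum_V\Pi_V=I$. There are at most $w^{30}$ pairs $(a,U)$, and the indicator of $\Omega$ is constant on the corresponding blocks. This gives property 2 and the bound on $N$.

For property 3, note that on each block $u_i^\top Ov_j=x^\top O_{UV}y$, where $O_{UV}=mU^\top OV$. We have
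$$\|O_{UV}\|_2\le m\|O\|_2,\qquad\mathbb E\|O_{UV}\|_F^2=\|O\|_F^2.$$
By (B.3) and Cauchy–Schwarz, the linked blocks contribute at most $\sqrt{2/w}\,\|W\|_{L_2}\|O\|_F$.

Every other block of $W$ is nonnegative and has rank at most $2n$. Apply Lemma B.2 to each, followed by Cauchy–Schwarz across blocks. Their total contribution is at most
$$C\|W\|_{L_2}\big(\|O\|_F/s+s^2(2n)^{1/4}m\|O\|_2\big).$$
Since $s^2\le w$ and $n^{1/4}m=w^{45}$, property 3 follows. $\square$

## C Proof of the Auxiliary Lemma in Appendix B

*Proof of Lemma B.2.* **Step 1: The points.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, and draw $N_0$ independent samples from it. We use the Vapnik–Chervonenkis bound: over a class of sets of VC dimension $v$, the expected maximal discrepancy of the empirical measure is at most $C\sqrt{v/N_0}$ (Vershynin, 2018, Theorem 8.3.23). Intersections of two halfspaces have $v\le Cp$.

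By this bound and Chebyshev's inequality, some sample matches $\gamma$ to within $Cp^2/\sqrt{N_0}$ on all such intersections and on all monomials of degree two or four. Multiply the points by $\Sigma^{-1/2}$, where $\Sigma$ is their second moment matrix, so that $\mathbb E\,xx^\top=I$ exactly.

Invertible linear maps preserve halfspaces, and $N(0,\Sigma^{-1})$ is within total variation distance $C\|\Sigma-I\|_F$ of $\gamma$. All the errors therefore remain at most $Cp^C/\sqrt{N_0}$. For a suitable $N_0\le e^{Cs^2}$, they are at most $e^{-100s^2}$.

We record two consequences. First, the moment estimates give, for symmetric $A$ and $\nu\in\mathbb R^p$,
$$\mathbb E(x^\top Ax-\operatorname{tr}A)^2\le3\|A\|_F^2,\qquad\mathbb E\langle\nu,x\rangle^4\le4\|\nu\|^4.\tag{C.1}$$

Second, let $[z]$ denote $z$ clipped to $[-T,T]$, where $T=40s^2$. For smooth $f$,
$$f([z])=f(-T)+\int_{-T}^Tf'(\tau)\mathbf 1\{z>\tau\}\,d\tau.$$
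Suppose that $|f(-T)|+\int_{-T}^T|f'|\le Ce^T$, and that the same holds for $g$. Then, for all $\nu,\nu'$,
$$\Big|\mathbb E\,f([\langle\nu,x\rangle])\,g([\langle\nu',x\rangle])-\int f([\langle\nu,x\rangle])\,g([\langle\nu',x\rangle])\,d\gamma\Big|\le Ce^{-20s^2}.\tag{C.2}$$

**Step 2: Testing against a positive kernel.** Normalize so that $\|W\|_{L_2}=\|O\|_F=1$. Cauchy–Schwarz bounds the left side of the lemma by $1$, so we may assume $s^2\rho^{1/4}\|O\|_2\le1$.

Let $\nu_x=sO^\top x$ if $\|O^\top x\|\le2$, and let $\nu_x=0$ otherwise. Put $z_{xy}=\langle\nu_x,y\rangle$. By (C.1),
$$\mathbb E(z_{xy}-s\,x^\top Oy)^2\le s^2\,\mathbb E(\|O^\top x\|^2-1)^2\le3s^2\|O\|_2^2\le3,$$
$$\mathbb E(z_{xy}-[z_{xy}])^2\le\mathbb E\,z_{xy}^4/T^2\le1.$$
Define
$$\Psi_{xy}=\exp\big([z_{xy}]-\|\nu_x\|^2/2\big)-1-[z_{xy}].$$
Since $W\ge0$, we have $\mathbb E\,W_{xy}(1+[z_{xy}]+\Psi_{xy})\ge0$. Therefore
$$-s\,\mathbb E\,W_{xy}\,x^\top Oy\le C+|\mathbb E\,W_{xy}\Psi_{xy}|.\tag{C.3}$$

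**Step 3: Bounding the remainder.** View $W$ and $\Psi$ as integral operators for the uniform probability measure on $\mathcal X$. Since $W$ has rank at most $\rho$, Hölder's inequality for the Schatten norms with exponents $4/3$ and $4$ gives
$$|\mathbb E\,W_{xy}\Psi_{xy}|^4\le\rho\;\mathbb E_{x,x'}\big(\mathbb E_y\Psi_{xy}\Psi_{x'y}\big)^2.\tag{C.4}$$

Let $h(z)=e^z-1-z$. For Gaussian $y$ and without clipping, the inner average is exactly $h(\langle\nu_x,\nu_{x'}\rangle)$. Because $\|\nu_x\|\le2s$, clipping changes the integrand only on an event of Gaussian probability at most $4e^{-200s^2}$. Each factor, clipped or not, has $L_4(\gamma)$ norm at most $Ce^{6s^2}$. Cauchy–Schwarz and (C.2) thus yield
$$\big|\mathbb E_y\Psi_{xy}\Psi_{x'y}-h(\langle\nu_x,\nu_{x'}\rangle)\big|\le Ce^{-20s^2}.$$

Fix $x'$ and put $\nu=sO\nu_{x'}$, so that $\|\nu\|\le2s^2\|O\|_2\le2\rho^{-1/4}$. The number $\langle\nu_x,\nu_{x'}\rangle$ is either zero or equal to $\langle\nu,x\rangle$, and its absolute value is at most $4s^2\le T$. Using (C.2) and $0\le h(z)\le z^2e^{|z|}$, we get
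$$\mathbb E_x\,h(\langle\nu_x,\nu_{x'}\rangle)^2\le\mathbb E_x\,h([\langle\nu,x\rangle])^2\le C\|\nu\|^4+Ce^{-20s^2}\le C/\rho.$$

The right side of (C.4) is therefore at most $C$, and (C.3) gives $-\mathbb E\,W_{xy}\,x^\top Oy\le C/s$. Applying the same argument to $-O$ finishes the proof. $\square$
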